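# Sharp Lower Bounds for Parity-Free Expansions of the Sample Median with Fixed and Random Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of observations is random, one does not know in advance whether the sample median will be an order statistic or the midpoint of two. The known second order expansions avoid this difficulty because they are *parity-free*: one formula serves both an even sample size $m$ and the size $m+1$, with error $O(m^{-3/2})$. We determine how far such formulas can be improved. For every continuous parent distribution, the Kolmogorov distance $\Delta_m$ between the two medians satisfies $\limsup m^3\Delta_m\ge c_*\approx0.156$. An explicit perturbation of the cosine density attains this constant. For symmetric densities that are positive at the median and smooth on each side of it, we obtain sharp bounds for random sample sizes with sufficiently many negative moments. Finally, for each single even $m$ we construct a continuous distribution with $\Delta_m=0$.

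## 1. Introduction

A statistician who collects data over a fixed period controls neither the number of observations nor its parity. For most statistics parity is irrelevant. The sample median, however, has two different definitions, and an approximation intended for a random sample size has to cope with both.

Let $X_1,X_2,\dots$ be independent with distribution function $F$, and let $X_{(1)}\le\dots\le X_{(m)}$ be the first $m$ of them in increasing order. The sample median is
$$
M_m=\begin{cases}X_{(k+1)},&m=2k+1,\\ (X_{(k)}+X_{(k+1)})/2,&m=2k.\end{cases}
$$
Put $m^*=2[m/2]$. Random sample sizes are always independent of the observations. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Expansions for $M_m$ have been obtained under the following condition.

**Assumption A:** *$F$ has a density $p(x-\theta)$, where $p$ is even, is continuous and positive at zero, and has three continuous bounded derivatives on an interval $(0,x_0)$.*

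Write $p_0=p(0)$, $p_1=p'(0+)$ and $p_2=p''(0+)$. Burnashev (1997) found functions $f_1,f_2$ such that
$$
\mathbb P\big(2p_0\sqrt{m^*}(M_m-\theta)\le x\big)=\Phi(x)+\frac{f_1(x)}{\sqrt{m^*}}+\frac{f_2(x)}{m^*}+O(m^{-3/2}).\tag{1.1}
$$
Christoph, Ulyanov and Bening (2022) gave (1.1) a non-asymptotic form. Following the transfer method of Bening, Galieva and Korolev (2013), they averaged it over a random size $N_n$. This led to second order Student and Laplace approximations, whose error bounds contain the term $\mathbb E N_n^{-3/2}$.

Both the normalization and the approximation in (1.1) depend on $m$ only through $m^*$. We call any approximation with this property *parity-free*. For even $m$ define
$$
D_m(t)=\mathbb P(M_m\le t)-\mathbb P(M_{m+1}\le t),\qquad \Delta_m=\Delta_m(F)=\sup\nolimits_t|D_m(t)|.
$$
By the triangle inequality, for any normalizing factor $a>0$,
$$
\min_G\ \max_{j\in\{m,m+1\}}\ \sup\nolimits_x\big|\mathbb P(a(M_j-\theta)\le x)-G(x)\big|=\Delta_m/2,\tag{1.2}
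$$
where $G$ ranges over all functions. Thus $\Delta_m$ measures exactly how far (1.1) can be improved while remaining parity-free.

The closeness of $M_{2k}$ and $M_{2k+1}$ is known as the even–odd phenomenon. Hodges and Lehmann (1967) explained it by expanding the variance. Cabrera, Maguluri and Singh (1994) and Huang (1999) studied the next term of the mean squared error for smooth densities; see also Ruckdeschel (2010). Iliopoulos and Balakrishnan (2010) compared consecutive medians by Pitman closeness. For distribution functions, Burnashev (1997) proved $\Delta_m=O(m^{-3/2})$ under Assumption A. We know of no earlier lower bound valid for all continuous $F$.

The true order depends on the parent density. Theorem 4.1 below gives the following examples.

| Density | Asymptotic value of $\Delta_m$ |
|---|---|
| Laplace | $(2\pi)^{-1/2}\,m^{-3/2}$ |
| triangular | $(8\pi)^{-1/2}\,m^{-3/2}$ |
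| normal | $(\pi/2-1)(2\pi e)^{-1/2}\,m^{-2}$ |
| uniform | $(2\pi e)^{-1/2}\,m^{-2}$ |
| $\frac12\cos x$, $\lvert x\rvert\le\pi/2$ | $(2\pi e)^{-1/2}\,m^{-3}$ |

Our main result is that no higher order can occur. For **every continuous** $F$,
$$
\limsup_{m\to\infty,\ m\text{ even}}m^3\Delta_m\ \ge\ c_*:=\min_{\lambda\in\mathbb R}\ \max_{z>0}\ |z-\lambda z^3|\,\varphi(z)\approx0.156,\tag{1.3}
$$
and $c_*$ is best possible. Neither symmetry nor the existence of a density is required.

Since $F$ may be singular, it cannot be expanded in a Taylor series. We instead regard $D_m(t)\approx0$ as a nonlocal equation for $F$ with a comparison principle, and show that the equation forces $F$ to be regular. Three tools are borrowed from elliptic equations: touching by test functions, relaxed limits (for both see Crandall, Ishii and Lions, 1992), and linearization of nearly affine solutions by compactness (as in Savin, 2007). No result of that theory is assumed.

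Section 2 contains an exact formula for $D_m$ and the comparison principle. Section 3 proves (1.3). In Section 4 we pass to random sample sizes under Assumption A, and Section 5 treats the sizes that lead to Student and Laplace limits. Section 6 shows that any single $\Delta_m$ can vanish.

## 2. Non-Asymptotic Relations between Even and Odd Sample Medians

Let $F$ be continuous, $\bar F=1-F$ and $m=2k$. Define the *angle function* $\alpha$ by
$$
F(t)=\tfrac12\big(1+\sin\alpha(t)\big),\qquad |\alpha(t)|\le\pi/2.
$$
For the cosine density, $\alpha(t)=t$ on the support. When $0<F(t)<1$, let $L,R$ be independent with
$$
\mathbb P(L>s)=\Big(\frac{F(t-s)}{F(t)}\Big)^k,\qquad \mathbb P(R>s)=\Big(\frac{\bar F(t+s)}{\bar F(t)}\Big)^k,\qquad s\ge0.
$$
Put
$$
S=\min(L,R),\qquad J_m(t)=\mathbb P(R\le L)-F(t),\qquad B_m=\binom mk2^{-m}.
$$
Then $B_m\sim2\varphi(0)m^{-1/2}$. Both $J_m$ and $\Delta_m$ are invariant under increasing affine changes of variable. A superscript indicates the parent distribution when needed, and $c,C$ denote positive constants that may change from line to line.

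**Lemma 2.1.** *If $0<F(t)<1$, then*
$$
D_m(t)=B_m\cos^m\alpha(t)\,J_m(t).\tag{2.1}
$$
*Otherwise $D_m(t)=0$.*

*Proof of Lemma 2.1:* The events $\{M_m\le t\}$ and $\{M_{m+1}\le t\}$ coincide unless exactly $k$ of $X_1,\dots,X_m$ are at most $t$. This exception has probability $B_m\cos^m\alpha(t)$. Conditionally on it, $(t-X_{(k)},X_{(k+1)}-t)$ is distributed as $(L,R)$. The first event then becomes $\{R\le L\}$ and the second becomes $\{X_{m+1}\le t\}$. $\Box$

**Lemma 2.2.** *Let $F,G$ be continuous and $F(t)=G(t)\in(0,1)$. If $F\le G$ on $[t-h,t+h]$, then*
$$
J_m^F(t)\le J_m^G(t)+\mathbb P(S^G\ge h).
$$
*If $F\ge G$ on this interval, then $J_m^F(t)\ge J_m^G(t)-\mathbb P(S^G\ge h)$.*

*Proof of Lemma 2.2:* In the first case, quantile coupling gives $L^F\wedge h\le L^G\wedge h$ and $R^F\wedge h\ge R^G\wedge h$. Hence on $\{S^G<h\}$ the inequality $R^F\le L^F$ implies $R^G\le L^G$. In the second case the coupling inequalities are reversed, and on $\{S^G<h\}$ the converse implication holds. $\Box$

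**Lemma 2.3.** *Let $0<h\le1$. Suppose that on $[t-h,t+h]$ we have $|\alpha|\le1$ and $1/2\le\alpha'\le2$, and that $|\alpha'''|$ and the Lipschitz constant of $\alpha'''$ are at most $C_0$. Let $\alpha'(t)=1$, $\alpha_0=\alpha(t)$, $\kappa=\alpha''(t)$ and $|\kappa|\le m$. Then $\mathbb P(S\ge h)\le e^{-cmh}$ and*
$$
J_m(t)=\frac{\cos^3\alpha_0}{2}\Big(\frac\kappa m+\frac{\tan\alpha_0}{m^2}\Big)+O\Big(\frac{|\kappa|+\kappa^2}{m^2}+\frac1{m^3}+e^{-cmh}\Big),\tag{2.2}
$$
*with constants depending only on $C_0$.*

**Remark:** If $\alpha'(t)\ne1$, we first rescale the variable. Then $\kappa=\alpha''(t)/\alpha'(t)^2$.

*Proof of Lemma 2.3:* Put $\xi=\frac12\ln(F/\bar F)$, so that $\xi'=\alpha'/\cos\alpha$. For $s\le h$ the hazard rates of $R$ and $L$ are
$$
k\alpha'(t+s)e^{\xi(t+s)}\qquad\text{and}\qquad k\alpha'(t-s)e^{-\xi(t-s)}.
$$
Their ratio gives the odds of $\{R\le L\}$ conditionally on $S=s$. It equals $e^{\Lambda(s)}F(t)/\bar F(t)$, where
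$$
\Lambda(s)=\ln\frac{\alpha'(t+s)}{\alpha'(t-s)}+\xi(t+s)+\xi(t-s)-2\xi(t).
$$
Taylor's formula for the logistic function yields
$$
J_m(t)=\tfrac14\cos^2\alpha_0\ \mathbb E[\Lambda(S);S\le h]+O\big(\mathbb E[\Lambda^2(S);S\le h]+\mathbb P(S>h)\big).\tag{2.3}
$$
So far we have used only that $\alpha'$ is continuous and positive.

Let $Q=1+|\kappa|\le2m$. The hazard rate $H$ of $S$ is the sum of the two rates above. It satisfies $H(s)\ge cm$, which gives the tail bound, and $H(s)=\mu+O(mQs)$ with $\mu=m/\cos\alpha_0$. On $[0,h]$ the density of $S$ therefore differs from $\mu e^{-\mu s}$ by at most $CQ(ms+m^2s^2)e^{-cms}$. Hence, for fixed $j$,
$$
\mathbb E[S^j;S\le h]=j!\,\mu^{-j}+O\big(Qm^{-j-1}+m^{-j}e^{-cmh}\big).
$$
The third derivatives of $\ln\alpha'$ and $\xi$ are $O(Q^3)$ almost everywhere, so
$$
\Lambda(s)=2\kappa s+\frac{\kappa+\tan\alpha_0}{\cos\alpha_0}\,s^2+O(Q^3s^3).
$$
Both $Q^3/m^3$ and $\mathbb E[\Lambda^2(S);S\le h]$ are $O(\kappa^2/m^2+m^{-3})$. Substitution in (2.3) gives (2.2). $\Box$

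## 3. Distribution-Free Lower Bound for Non-Random Sample Size

Let $\Theta$ have density $\frac12\cos x$ on $[-\pi/2,\pi/2]$. For $\lambda\ge0$, let $F^{(\lambda)}$ be the distribution function of
$$
\Theta+\lambda\Theta^5/20.
$$
Let $\lambda_*$ be a minimizer in (1.3). Numerically $\lambda_*\approx0.61$. In this section $m$ and $n$ are even.

**Theorem 3.1.** *Inequality (1.3) holds for every continuous $F$. More precisely,*
$$
\lim_{n\to\infty}\ \inf_{F\ \mathrm{continuous}}\ \max_{n/\ln n\le m\le n\ln n}m^3\Delta_m(F)=c_*,
$$
*and $m^3\Delta_m(F^{(\lambda_*)})\to c_*$.*

**Remarks: 1.** By (1.2), no continuous distribution admits a parity-free approximation with error $o(m^{-3})$, whatever its form.

**2.** Formula (2.2) explains the exponent. At a given point, the curvature $\kappa$ can cancel the term $\tan\alpha_0/m$ for one value of $m$, but not for both $m$ and $2m$. Where $\alpha_0\asymp m^{-1/2}$, this leaves a term of order $m^{-5/2}$ in $J_m$ and of order $m^{-3}$ in $D_m$.

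The main work is the following statement.

**Proposition 3.2.** *Let $n\to\infty$ along a sequence, and let $F=F_n$ be continuous. Suppose that $n^3\Delta_n=O(1)$, and that $m_1^3\Delta_{m_1}=O(1)$ for some even $m_1\in[\frac12n\ln n,\ n\ln n]$. Then there are $\lambda\in\mathbb R$ and a subsequence along which*
$$
\liminf m^3\Delta_m\ge|z-\lambda z^3|\varphi(z)
$$
*whenever $z>0$ and $m=m(n)$ satisfies $m/n\to z^2$.*

*Proof of Proposition 3.2:* Put
$$
\ell=\ln n,\qquad\rho=\ell^2,\qquad T=\ell^4,\qquad\delta=n^{-5/2}.
$$
Choose two points at which $\alpha$ equals $n^{-1/2}\pm T/n$, and move them to $\pm T$ by an affine change of variable. Write
$$
\alpha(x)=n^{-1/2}+u(x)/n.
$$
The function $u$ is continuous and nondecreasing on $\mathbb R$, and $u(\pm T)=\pm T$.

We use two facts, valid for $n=O(m)$ and $m\le n\ell$, uniformly in $|x|\le T$. First, (2.1) gives
$$
D_m(x)=(2+o(1))\,m^{-1/2}\varphi\big(\sqrt{m/n}\,\big)J_m(x).\tag{3.1}
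$$
In particular, the hypotheses imply
$$
J_n(x)=O(\delta),\qquad J_{m_1}(x)=O(n^{-2}).\tag{3.2}
$$
Second, let $0<h\le\rho$, and let $P$ be a quadratic polynomial with $P''=\gamma=o(1)$ and $P'=1+o(1)$ on $[x-h,x+h]$. If the maximum of $u-P$ over this interval is attained at $x$, then
$$
J_m(x)\le(1+o(1))\frac{n\gamma}{2m}+\frac{1+o(1)}{2m^2\sqrt n}+O(e^{-chm/n}).\tag{3.3}
$$
At a minimum the reverse inequality holds. To see this, apply Lemmas 2.2 and 2.3 to a continuous $G$ whose angle function on the interval is $\alpha(x)+(P(\cdot)-P(x))/n$. After rescaling, $\kappa=n\gamma/P'(x)^2=o(m)$ and the half-length of the interval is $hP'(x)/n$.

*Step 1: $\sup_{|y|\le T}|u(y)-y|\to0$.*

Fix $\varepsilon\in(0,1)$ and put $P(y)=y+\varepsilon(1-y^2/T^2)$. Let $x$ maximize $u-P$ on $[-T-\varepsilon,T]$. If $x\in[-T,T-\varepsilon]$, then (3.3) with $m=m_1$ and $h=\varepsilon$ gives
$$
J_{m_1}(x)\le-(1+o(1))\,\varepsilon\ell^{-9}+O(\delta+n^{-c\varepsilon}).
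$$
This contradicts (3.2) for large $n$. Hence $x$ lies in $[-T-\varepsilon,-T]$ or in $[T-\varepsilon,T]$. On these intervals monotonicity gives $u(x)-x\le\varepsilon$, and $P(x)-x=o(1)$. Therefore $u(y)-y\le2\varepsilon+o(1)$ on $[-T,T]$. The lower bound follows in the same way by minimizing $u(y)-y+\varepsilon(1-y^2/T^2)$ on $[-T,T+\varepsilon]$.

*Step 2: on intervals of length two, $u$ is affine up to $O(\delta)$.*

For $|y|\le T-1$, let $A_y$ be the best uniform affine approximation to $u$ on $[y-1,y+1]$, and let $d(y)$ be its error. The function $d$ is continuous. By Step 1, $d\to0$ and $A_y'\to1$ uniformly. If $d\le\eta$ on the segment joining $y$ and $y'$, then comparing the approximations on successive overlapping intervals gives
$$
|A'_{y'}-A'_y|\le C\eta(1+|y'-y|),\qquad |u(y')-A_y(y')|\le C\eta(1+|y'-y|)^2.\tag{3.4}
$$
We claim that
$$
\sup\nolimits_{|y|\le T/2}d(y)=O(\delta).\tag{3.5}
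$$

Suppose instead that $d(y_0)/\delta\to\infty$ along a subsequence, with $|y_0|\le T/2$. Let $y_1$ maximize $d(y)e^{-|y-y_0|/\rho}$, and put $\eta=d(y_1)$. Then $\eta\to0$ and $\delta=o(\eta)$. Since $e^{-|y_1-y_0|/\rho}\ge\delta$, we have $|y_1-y_0|\le\frac52\ell\rho=o(T)$. Also $d\le3\eta$ on $[y_1-\rho,y_1+\rho]$. Define
$$
w_n(x)=\eta^{-1}(u-A_{y_1})(y_1+x)\quad\text{for }|x|\le\rho,
$$
and $w_n(x)=0$ elsewhere. By (3.4), $|w_n(x)|\le C(1+x^2)$. The uniform distance on $[-1,1]$ from $w_n$ to the affine functions equals $1$.

We now derive an approximate equation for $w_n$. All estimates are uniform for $x$ in a fixed compact set. Let $y=y_1+x$, and let $G$ be the cosine law whose angle function takes the value $\alpha(y)$ at $y$ and has slope $A'_{y_1}/n$. With $m=n$ and $t=y$, denote the survival functions of $L^F,R^F,L^G,R^G$ by $a,b,a_0,b_0$. Adding and subtracting $\mathbb P(R^F\le L^G)$ gives
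$$
J_n^F(y)-J_n^G(y)=\mathbb E\,(a-a_0)(R^F)+\mathbb E\,(b_0-b)(L^G).\tag{3.6}
$$
By (3.2) and Lemma 2.3, the left side is $O(\delta)=o(\eta)$.

On the range considered, the derivatives of $\ln F$ and $-\ln\bar F$ with respect to the angle are $1+o(1)$. By Step 1, all four survival functions therefore tend to $e^{-s/2}$ locally uniformly, and they are at most $2e^{-s/3}$ for $s\le\rho/2$. For such $s$ we also have
$$
\ln\frac{a(s)}{a_0(s)}=\big(\tfrac12+o(1)\big)\eta\,[w_n(x-s)-w_n(x)],\qquad
\ln\frac{b_0(s)}{b(s)}=\big(\tfrac12+o(1)\big)\eta\,[w_n(x+s)-w_n(x)].
$$
For $s>\rho/2$ the four functions are $O(e^{-\rho/6})=o(\eta)$. Dividing (3.6) by $\eta/2$, we obtain
$$
\mathbb E\,e^{-R^F/2}[w_n(x-R^F)-w_n(x)]+\mathbb E\,e^{-L^G/2}[w_n(x+L^G)-w_n(x)]=o(1),
$$
with uniformly bounded integrands. The variable $R^F$ converges weakly to the exponential law of rate $1/2$. The variable $L^G$ converges to the same law in total variation, because its density converges pointwise. Hence
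$$
w_n(x)=I_n(x)+\mathbb E\big[e^{-R^F/2}w_n(x-R^F)\big]+o(1),\qquad I_n(x)=\frac12\int_0^\infty e^{-s}w_n(x+s)\,ds.\tag{3.7}
$$

The functions $I_n$ are locally bounded and equicontinuous, so along a subsequence $I_n\to I$ locally uniformly. Define
$$
w^+(x)=\sup_{x_n\to x}\limsup_n w_n(x_n),\qquad w^-(x)=\inf_{x_n\to x}\liminf_n w_n(x_n).
$$
These functions are upper and lower semicontinuous, respectively. Skorokhod's representation and Fatou's lemma applied to (3.7) give
$$
w^+(x)\le I(x)+\frac12\int_0^\infty e^{-s}w^+(x-s)\,ds,
$$
and the reverse inequality for $w^-$. Thus $v=w^+-w^-$ satisfies
$$
0\le v(x)\le\frac12\int_0^\infty e^{-s}v(x-s)\,ds.
$$
Iterating $j$ times gives $v(x)\le C2^{-j}(1+x^2+j^2)$, so $v=0$. Consequently $w_n$ converges locally uniformly to a continuous function $w$ of at most quadratic growth, and
$$
w(x)=\frac12\int_{\mathbb R}e^{-|s|}w(x+s)\,ds.
$$
The right side, call it $V$, satisfies $V''=V-w$. Hence $w''=0$. But $w$ is at distance $1$ from the affine functions on $[-1,1]$. This contradiction proves (3.5).

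*Step 3: one curvature has to serve all sample sizes.*

Let $T_1=T/2$, and let $A$ be the affine function that agrees with $u$ at $\pm T_1$. By (3.4) and (3.5),
$$
u(y')-u(y)=A_0'\,(y'-y)+O\big(\delta T(1+|y'-y|)\big),\qquad |y|,|y'|\le T_1.
$$
Taking both points at the ends gives $A'=A_0'+O(\delta T)$. Taking one point at the nearer end then gives
$$
|u(y)-A(y)|\le C\delta T(1+T_1-|y|),\qquad|y|\le T_1.\tag{3.8}
$$
So the numbers $2(u(0)-A(0))/(\delta T_1^2)$ are bounded. Pass to a subsequence along which they converge, and call the limit $\lambda$.

Let $m/n\to z^2$ and $\lambda'<\lambda$. Put $P(y)=A(y)+\frac12\lambda'\delta(T_1^2-y^2)$. Then $(u-P)(0)\ge c\delta T^2$ for large $n$. For $T_1-\rho\le|y|\le T_1$, (3.8) gives $(u-P)(y)=O(\delta T\rho)=o(\delta T^2)$. The maximum of $u-P$ on $[-T_1,T_1]$ is therefore attained at a point $x$ with $|x|\le T_1-\rho$. Inequality (3.3), with $h=\rho$ and $\gamma=-\lambda'\delta$, gives
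$$
J_m(x)\le\frac{z-\lambda'z^3+o(1)}{2m^{5/2}}.
$$
By (3.1), $\liminf m^3\Delta_m\ge-(z-\lambda'z^3)\varphi(z)$. For $\lambda'>\lambda$, the same argument at a minimum gives $\liminf m^3\Delta_m\ge(z-\lambda'z^3)\varphi(z)$. Letting $\lambda'\to\lambda$ from both sides completes the proof. $\Box$

*Proof of Theorem 3.1:* Suppose that along a sequence of $n$ there are continuous $F_n$ for which the maximum in the theorem is at most $c<c_*$. Proposition 3.2 applies and supplies $\lambda$. Choose $z>0$ with $|z-\lambda z^3|\varphi(z)\ge c_*$ and take $m\sim z^2n$ to obtain a contradiction. This proves the lower bound, and with it (1.3). The limit for $F^{(\lambda_*)}$ follows from (4.4) below, whose proof uses only Section 2. It gives the matching upper bound. $\Box$

Section 5 needs the lower bound on whole blocks of sample sizes.

**Corollary 3.3.** *For every continuous $F$ there are arbitrarily large $y$ such that $m^3\Delta_m\ge1/20$ for all even $m\in[y,2y]$.*

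*Proof of Corollary 3.3:* Otherwise every block $[y,2y]$ with large $y$ contains a size with $m^3\Delta_m<1/20$. Choose such sizes $n\to\infty$, $m_1\in[\frac12n\ln n,n\ln n]$ and $m\in[2n,4n]$. We may assume that $m/n\to z^2\in[2,4]$. Proposition 3.2 gives
$$
|1-\lambda|\,\varphi(1)\le0.05,\qquad|1-\lambda z^2|\,z\varphi(z)\le0.05.
$$
The first inequality implies $\lambda\ge0.79$. The left side of the second is then at least $0.58\cdot2\varphi(2)>0.06$, a contradiction. $\Box$

## 4. Transfer from Non-Random to Random Sample Sizes

Let $K_n$ be a random size with values in $\{2,4,\dots\}$. An approximation that depends on a random size $N$ only through the law of $N^*$ cannot distinguish $K_n$ from $K_n+1$. As in (1.2), its best possible error for this pair is one half of
$$
\Delta(K_n)=\sup\nolimits_t\big|\mathbb P(M_{K_n}\le t)-\mathbb P(M_{K_n+1}\le t)\big|=\sup\nolimits_t|\mathbb ED_{K_n}(t)|.
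$$

**Assumption C($q$):** *There are $g_n\uparrow\infty$ with $g_{n+1}/g_n\to1$ such that $K_n/g_n$ converges in distribution to a variable $W\in(0,\infty)$ and the variables $(g_n/K_n)^q$ are uniformly integrable.*

Define $\Psi_j(x)=\mathbb E\big[W^{-j/2}\varphi(x\sqrt W)\big]$.

**Theorem 4.1.** *Let Assumption A hold.*

*(i) Under C($3/2$),*
$$
g_n^{3/2}\Delta(K_n)\to\frac{|p_1|}{2p_0^2}\,\Psi_3(0).
$$

*(ii) Under C($2$), if $p_1=0$, then*
$$
g_n^2\Delta(K_n)\to\Big|1+\frac{p_2}{4p_0^3}\Big|\,\sup_{x>0}x\Psi_3(x).
$$

*(iii) Under C($3$),*
$$
\limsup_{n\to\infty}g_n^3\Delta(K_n)\ge c(W):=\min_{\lambda\in\mathbb R}\ \sup_{x>0}\big|x\Psi_5(x)-\lambda x^3\Psi_3(x)\big|>0.
$$
*The minimum is attained at some $\lambda\ge0$, and for $F=F^{(\lambda)}$ we have $g_n^3\Delta(K_n)\to c(W)$.*

**Remarks: 1.** Non-random sizes correspond to $W=1$, and then $c(W)=c_*$. Parts (i) and (ii), together with (4.4) for $\lambda=0$, give the table in Section 1.

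**2.** If $p_1\ne0$, no parity-free formula improves the order of the remainder in (1.1). An error $o(m^{-2})$ requires $p_1=0$ and $p_2=-4p_0^3$, that is, second order contact with a cosine density. Part (ii) is the counterpart for distribution functions of the mean squared error expansions cited in Section 1.

*Proof of Theorem 4.1:* By affine invariance we may take $\theta=0$ and $p_0=1/2$. Then $\alpha$ is odd and $\alpha'(0)=1$. Since $D_m$ is odd, it suffices to consider $t\ge0$.

Fix a small $h>0$ and write $z=\sqrt m\,t$. For $t>h$, (2.1) gives $|D_m(t)|\le\cos^m\alpha(h)$, which is exponentially small. For $t\le h$ and fixed $j\ge0$ we have, uniformly in $t$,
$$
\sqrt m\,B_m\cos^{m+j}\alpha(t)=2\varphi(z)+o(e^{-cz^2}).\tag{4.1}
$$
Indeed, the convergence is locally uniform in $z$, and both sides have Gaussian bounds.

Near zero, $\ln\alpha'(y)-2p_1|y|$ is even and has a Lipschitz derivative, and $\xi'$ is Lipschitz. Hence for $0\le t,s\le h$,
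$$
\Lambda(s)=4p_1\min(t,s)+O(ts+s^2).
$$
The hazard rate of $S$ is $m(1+O(t+s))$ and is at least $cm$. Thus $\mathbb P(S>s)=e^{-ms}+O(ms(t+s)e^{-cms})$, and (2.3) gives
$$
J_m(t)=p_1\,\frac{1-e^{-mt}}{m}+O\big(t/m+m^{-2}\big).
$$
Together with (4.1), this shows that uniformly in $t\ge0$,
$$
m^{3/2}D_m(t)=2p_1(1-e^{-mt})\varphi(z)+o(1).\tag{4.2}
$$

If $p_1=0$, then by symmetry $\alpha'''$ is Lipschitz in a full neighborhood of zero, so Lemma 2.3 applies. With $\kappa(t)=\alpha''(t)/\alpha'(t)^2$ we get, uniformly in $t\le h$,
$$
D_m(t)=m^{-3/2}\kappa(t)\big(\varphi(z)+o(e^{-cz^2})\big)+m^{-3}\big(z\varphi(z)+o(1)\big).\tag{4.3}
$$
Here $\kappa(t)=(1+2p_2)t+O(t^2)$, so $m^2D_m(t)=(1+2p_2)z\varphi(z)+o(1)$ uniformly in $t\ge0$.

For $F^{(\lambda)}$ we have $t=\alpha+\lambda\alpha^5/20$. Hence $\kappa=-\lambda\alpha^3/(1+\lambda\alpha^4/4)=-\lambda t^3+O(t^7)$, and uniformly in $t\geq0$,
$$
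m^3D_m(t)=(z-\lambda z^3)\varphi(z)+o(1).\tag{4.4}
$$

Now we average over $m=K_n$. Under C($q$), terms that are uniformly $o(m^{-q})$ contribute $o(g_n^{-q})$. If $f$ is continuous and vanishes at infinity, then uniformly in $x$,
$$
\mathbb E\big[(g_n/K_n)^qf\big(x\sqrt{K_n/g_n}\,\big)\big]\to\mathbb E\big[W^{-q}f(x\sqrt W)\big].
$$
This follows from Skorokhod's representation and uniform integrability, because $y\mapsto f(\cdot\sqrt y)$ is continuous on $(0,\infty)$ in the supremum norm. It proves (ii) and the limit for $F^{(\lambda)}$ in (iii).

For (i), formula (4.2) gives the upper bound $2|p_1|\Psi_3(0)$. This value is attained in the limit at $t=g_n^{-3/4}$.

It remains to prove the lower bound in (iii). By (i) we may assume $p_1=0$. Choose $t_j\downarrow0$ such that $-\kappa(t_j)/t_j^3\to\lambda\in[-\infty,\infty]$. For each $x>0$, the condition $g_{n+1}/g_n\to1$ provides indices $n_j$ with $\sqrt{g_{n_j}}\,t_j\to x$. By (4.3),
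$$
g_{n_j}^3\,\mathbb ED_{K_{n_j}}(t_j)\to x\Psi_5(x)-\lambda x^3\Psi_3(x).
$$
Since $\lambda$ does not depend on $x$, the lower bound follows.

Finally, the functions $x\Psi_5(x)$ and $x^3\Psi_3(x)$ are bounded and positive on $(0,\infty)$. They are linearly independent, as their behavior at zero shows. Hence the minimum defining $c(W)$ is positive and is attained at some $\lambda\ge0$. $\Box$

## 5. Sample Sizes with Student's and Laplace Distributions as Limits

We now take the two sizes $N_n$ studied by Christoph, Ulyanov and Bening (2022), and put $K_n=\max(N_n^*,2)\ge N_n/2$.

The Student limit arises from the negative binomial size
$$
\mathbb P(N_n=j)=\frac{\Gamma(j+r-1)}{\Gamma(j)\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{j-1},\qquad j\ge1,\quad r>0.\tag{5.1}
$$
Here $g_n=r(n-1)+1$, and $W$ has the gamma law with shape and rate $r$. Since $\mathbb P(N_n\le j)\le C(j/n)^r$, Assumption C($q$) holds for $q<r$. The three parts of Theorem 4.1 therefore apply for $r>3/2$, $r>2$ and $r>3$, respectively, with
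$$
\Psi_j(x)=\frac{r^r\,\Gamma(r-j/2)}{\sqrt{2\pi}\,\Gamma(r)}\Big(r+\frac{x^2}2\Big)^{j/2-r}.
$$

The Laplace limit arises from the maximum of $n$ discrete Pareto variables,
$$
\mathbb P(N_n\le j)=\Big(\frac j{s+j}\Big)^n,\qquad j\ge1,\quad s>0.\tag{5.2}
$$
Here $g_n=n$ and $\mathbb P(W\le y)=e^{-s/y}$. The binomial theorem gives $\mathbb P(N_n\le j)\le C_i(j/n)^i$ for every integer $i\le n$. Hence C($q$) holds for all $q$, and every part of Theorem 4.1 applies.

The remainder term $\mathbb EN_n^{-3/2}$ in the transfer method is the average of the errors for fixed sizes. This average has a lower bound that needs neither Assumption A nor a restriction on $r$.

**Corollary 5.1.** *Let $F$ be continuous, $\theta\in\mathbb R$, and let $N_n$ be given by (5.1) or (5.2). For arbitrary functions $G_0,G_2,G_4,\dots$ put*
$$
\varepsilon_j=\sup\nolimits_x\big|\mathbb P\big(\sqrt{j^*}(M_j-\theta)\le x\big)-G_{j^*}(x)\big|.
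$$
*Then $\limsup_{n\to\infty}n^3\,\mathbb E\,\varepsilon_{N_n}>0$.*

**Remark:** All our lower bounds concern parity-free approximations. They do not exclude more accurate formulas that use separate terms or normalizations for even and odd sizes, or that are fitted to one particular law of $N_n$.

*Proof of Corollary 5.1:* By (1.2), $\varepsilon_m+\varepsilon_{m+1}\ge\Delta_m/2$ for even $m$. Both laws satisfy $\mathbb P(N_n=j)\ge c/n$ for $n\le j\le3n$ and large $n$. Take $y$ from Corollary 3.3 and $n=[y]$. Summation over the even $m\in[y,2y]$ gives $\mathbb E\,\varepsilon_{N_n}\ge cn^{-3}$. $\Box$

## 6. Equally Distributed Even and Odd Sample Medians

Theorem 3.1 takes a maximum over a range of sample sizes. No distribution-free lower bound holds for a single size.

**Theorem 6.1.** *For every even $m\ge2$ there is a continuous distribution on $[0,1]$, symmetric about $1/2$, for which $M_m$ and $M_{m+1}$ have the same law.*

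**Remark:** For $m=2$, the mean of two observations is then distributed exactly as the median of three. By Theorem 3.1, no continuous distribution has the property for all large even $m$.

*Proof of Theorem 6.1:* Let $m=2k$, and let $\beta$ be the Beta$(k+1,k+1)$ distribution function, so that $\mathbb P(M_{m+1}\le t)=\beta(F(t))$. For any distribution function $F$ on $[0,1]$, define
$$
\mathcal TF(t)=\beta^{-1}\big(\mathbb P(M_m\le t)\big).
$$
The map $\mathcal T$ is weakly continuous, preserves the pointwise order, and commutes with reflection about $1/2$. We need a symmetric fixed point without atoms.

We first show that $F_-(t)=t^\nu$ satisfies $\mathcal TF_-\ge F_-$ for large $\nu$. By Lemma 2.1 it suffices to prove $\mathbb P(R\le L)\ge u$, where $u=t^\nu\in(0,1)$. Conditioning on $((t+R)/t)^\nu=y$ gives
$$
\mathbb P(R\le L)=\frac{ku}{(1-u)^k}\int_1^{1/u}(1-uy)^{k-1}f(y)\,dy,\qquad f(y)=\big(2-y^{1/\nu}\big)_+^{k\nu}.
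$$
If $f$ is replaced by $f_0(y)=y^{-k-1}$, the right side equals $u$, as the substitution $y\mapsto1/y$ shows.

As a function of $\ln y$, the quantity $\ln(f/f_0)$ is concave, starts at zero with slope $1$, and tends to $-\infty$. Thus $f-f_0$ changes sign exactly once on $(1,\infty)$, from positive to negative, at some point $y_0$. Since $f(y)\to y^{-k}$ as $\nu\to\infty$, Fatou's lemma lets us fix $\nu\ge1$ with $\int_1^\infty(f-f_0)\ge0$. The weight $\omega(y)=(1-uy)^{k-1}\mathbf 1\{y<1/u\}$ is nonincreasing. Therefore, for every $u$,
$$
\int_1^\infty\omega\,(f-f_0)\ge\omega(y_0)\int_1^\infty(f-f_0)\ge0,
$$
which is the required inequality.

By reflection, $F_+(t)=1-(1-t)^\nu$ satisfies $\mathcal TF_+\le F_+$. The set of symmetric distributions with $F_-\le F\le F_+$ contains the uniform law. It is convex, weakly compact and invariant under $\mathcal T$. The Schauder–Tychonoff theorem gives a fixed point $F$ in this set.

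Suppose that $F$ has atoms, and let a largest one have mass $\varepsilon$ and position $t$. The bounds $F_\pm$ imply that $u=F(t-)$ and $v=1-F(t)$ are positive. If $X_{(k)}=X_{(k+1)}=t$ in the sample of size $m$, then both medians equal $t$. We compare the other ways in which they can equal $t$.

For $M_m=t$ we need $X_{(k)}<t<X_{(k+1)}$, an event of probability $\pi_0=\binom mku^kv^k$. Conditionally on it, the two order statistics are independent, and their atoms have masses at most $k\varepsilon/u$ and $k\varepsilon/v$. This case therefore contributes at most
$$
\frac{\pi_0k\varepsilon}{\max(u,v)}\le\frac{2\pi_0k\varepsilon}{u+v}=\pi_0k\varepsilon\Big(2+\frac{2\varepsilon}{u+v}\Big).
$$
On the other hand, $M_{m+1}=t$ if $k-1$ of the first $m$ observations lie below $t$, one equals $t$, the other $k$ lie above $t$, and $X_{m+1}\le t$. This event and its mirror image are disjoint, and together they contribute
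$$
\pi_0k\varepsilon\Big(\frac{u+\varepsilon}u+\frac{v+\varepsilon}v\Big)\ge\pi_0k\varepsilon\Big(2+\frac{4\varepsilon}{u+v}\Big).
$$
Hence $\mathbb P(M_{m+1}=t)>\mathbb P(M_m=t)$, which is impossible at a fixed point. So $F$ is continuous. $\Box$

## References

Bening, V. E., Galieva, N. K. and Korolev, V. Yu. (2013). Asymptotic expansions for the distribution functions of statistics constructed from samples with random sizes (in Russian). *Informatics and its Applications* **7**(2), 75–83.

Burnashev, M. V. (1997). Asymptotic expansions for median estimate of a parameter. *Theory Probab. Appl.* **41**, 632–645.

Cabrera, J., Maguluri, G. and Singh, K. (1994). An odd property of the sample median. *Statist. Probab. Lett.* **19**, 349–354.

Christoph, G., Ulyanov, V. V. and Bening, V. E. (2022). Second order expansions for sample median with random sample size. *ALEA Lat. Am. J. Probab. Math. Stat.* **19**, 339–365. arXiv:1905.07765.

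Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27**, 1–67.

Hodges, J. L. and Lehmann, E. L. (1967). On medians and quasi medians. *J. Amer. Statist. Assoc.* **62**, 926–931.

Huang, J. S. (1999). Third-order expansion of mean squared error of medians. *Statist. Probab. Lett.* **42**, 185–192.

Iliopoulos, G. and Balakrishnan, N. (2010). An odd property of sample median from odd sample sizes. *Stat. Methodol.* **7**, 678–686.

Ruckdeschel, P. (2010). Higher order asymptotics for the MSE of the sample median on shrinking neighborhoods. arXiv:1006.0045.

Savin, O. (2007). Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* **32**, 557–578.
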